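# Entropy profiles and the first-order theory of the fields $\mathbb F_p$ are elementary recursive

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotic entropy profiles of a definable set over finite fields are computable by Galois stratification, a primitive recursive procedure. In large characteristic we replace it by a cylindrical decomposition equipped with monodromy groups. For a parameter-free formula, this computes the profiles in all but finitely many characteristics in doubly exponential space. When the characteristic exceeds a doubly exponential bound, the constants in the point count of Chatzidakis, van den Dries and Macintyre are at most triply exponential, and this order of growth is attained. We deduce that Ax's theory of the prime fields $\mathbb F_p$ is decidable in doubly exponential space, whereas the theory of all finite fields is known to be non-elementary. Under the generalized Riemann hypothesis, the theory of the prime fields is polynomial-time equivalent to Presburger arithmetic. For pseudofinite fields containing $\overline{\mathbb Q}$, this equivalence is unconditional.

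## 1. Introduction

Let $\varphi(x_1,\dots,x_n)$ be a formula in the language of rings and let $X(\mathbb F_q)\subseteq\mathbb F_q^n$ be the set it defines. If this set is non-empty, a uniformly chosen point of it is a random vector $\xi=\xi(\mathbb F_q)$. Its *entropy profile* $h_\xi$ lists the Shannon entropies of the subvectors $\xi_I$ for $I\subseteq N=\{1,\dots,n\}$.

Kaced and Romashchenko [KR13] used such distributions to prove that certain information inequalities are essentially conditional. Matúš [Mat24] used them to show that algebraic matroids are almost entropic. Boege [Boe25] proved that every definable set has finitely many asymptotic profiles and that they are computable. His aim was a supply of examples which can be tested against proposed inequalities by machine. His algorithm comes without a complexity bound, and he reports no implementation of the elimination procedure behind it.

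The obstacle is an old one. Ax [Ax68] proved that one can decide whether a sentence holds in all finite fields, and whether it holds in all prime fields $\mathbb F_p$. Fried and Sacerdote [FS76] made this primitive recursive by means of *Galois stratification*. Fried, Haran and Jarden [FHJ94] did the same for the estimate $|X(\mathbb F_q)|\approx\mu q^d$ of Chatzidakis, van den Dries and Macintyre [CDM92], on which Boege's theorem rests.

These procedures take Galois closures at each quantifier, and a Galois closure can replace a degree by its factorial. They therefore give no *elementary* bound, that is, no bound by a tower of exponentials of fixed height. Compton and Henson [CH90] raised the problem of determining the true complexity. Benedikt and Hrushovski [BH23, Proposition 13] showed that it is non-elementary in fixed positive characteristic, and hence for the class of all finite fields. To our knowledge, the case of the prime fields has remained open.

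We show that large characteristic behaves differently. All bounds below are in terms of the length of the formula.

- If the characteristic exceeds a doubly exponential bound, then the measures $\mu$, the error constant and the threshold on $q$ in the point count have triply exponential bounds (Theorem 3.6). This order of growth is optimal (Remark 4.4).
- The asymptotic entropy profiles of a parameter-free formula, outside an explicit finite set of characteristics, are computable in doubly exponential space (Theorem 3.12). This includes the constant terms, which drive the Kaced–Romashchenko example.
- Truth in all $\mathbb F_p$, and truth in all but finitely many $\mathbb F_p$, are decidable in doubly exponential space (Theorem 4.1).
- Under the generalized Riemann hypothesis, both problems are polynomial-time equivalent to Presburger arithmetic. The same holds unconditionally for the theory of pseudofinite fields containing $\overline{\mathbb Q}$ (Corollary 4.3).

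Our starting point is a remark in [Boe25] comparing fiber decompositions with the cylindrical algebraic decomposition of Collins [Col75]. We turn the comparison into an algorithm. A cylindrical decomposition over an algebraically closed field (cf. [CMXY09]) has a tree of sample points of doubly exponential size, and Frobenius permutes its leaves. Choosing the next coordinate in $\mathbb F_q$ amounts either to entering a fixed branch or to multiplying the permutation by an element of a monodromy group. In large characteristic, Grothendieck's specialization theorem makes these groups constant along cells. Thus Collins's projection polynomials already suffice, and no Galois closure is passed from one quantifier to the next.

Section 2 fixes conventions, recalls two facts about curves and shows what fails in small characteristic. Section 3 builds the decomposition and derives the results on point counts and entropy. Section 4 treats the decision problems and the lower bounds.

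## 2. Formulas and covers of the line

Throughout, $q$ is a power of the prime $p$, and $\mathrm{Fr}$ raises every coordinate of a point over $\overline{\mathbb F}_q$ to the $q$-th power. Logarithms are natural and implied constants are absolute.

### 2.1. Formulas and complexity

Formulas are built from variables and $0,1,+,-,\cdot,=,\wedge,\vee,\neg,\exists,\forall$. The *length* $\ell$ of a formula is its number of symbols. We write $v$ for the number of variables in its prenex form and assume $v\ge1$. Thus $v\le\ell$. Our bounds are expressed through
$$
D=\ell^{12^v},\qquad K=2^{D^2}.
$$
These are at most doubly and triply exponential in $\ell$, respectively. The proofs also use $C=2D^{2vD}$, which satisfies $D!\le C$ and $C^{3v}\le K$. Space bounds do not count the write-only output.

Let $\mathsf B$ be the class of languages accepted by alternating Turing machines in time $2^{2^{\mathrm{poly}}}$ with polynomially many alternations. Presburger arithmetic is complete for $\mathsf B$ under polynomial-time reductions [Ber80]. By GRH we mean the Riemann hypothesis for Dedekind zeta functions.

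A *pseudofinite field* is an infinite model of the theory of finite fields. Up to elementary equivalence, those of characteristic zero are the non-principal ultraproducts of the prime fields [Ax68].

### 2.2. Monodromy and rational points

Let $E\to U$ be a finite étale cover of a connected scheme, and let $u$ be a geometric point of $U$. A *frame* over a geometric point $b$ is a bijection $\iota\colon E_u\to E_b$. The frames form an open and closed subscheme of a fiber power of $E$, on which $\mathrm{Sym}(E_u)$ acts by precomposition.

Let $F$ be the connected component containing $(u,\mathrm{id})$. Its stabilizer $M\le\mathrm{Sym}(E_u)$ is the *monodromy group*, and $F\to U$ is a Galois cover with group $M$. For curves over an algebraically closed field, $M$ is unchanged by extension of that field. Over $\mathbb C$ it is the group obtained by lifting loops.

We need the following case of the specialization theorem for the fundamental group.

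**Theorem 2.1** ([SGA1, Exposé XIII, §2]; see also [OV00]). *Let $V$ be a complete discrete valuation ring with algebraically closed residue field, and let $Z\subseteq\mathbb P^1_V$ be a closed subscheme which is étale over $V$. Let $F\to\mathbb P^1_V\setminus Z$ be a connected finite étale Galois cover whose degree is invertible in $V$. Then both geometric fibers of $F\to\operatorname{Spec}V$ are connected.*

The second tool is the standard twisted form of Weil's estimate.

**Lemma 2.2.** *Let $Y\subseteq\overline{\mathbb F}_q^{\,r}$ be a closed irreducible curve of degree at most $\delta$. Let $\pi$ be a permutation of the coordinates with $\mathrm{Fr}(Y)=\pi(Y)$. Then the number of $y\in Y$ with $\mathrm{Fr}(y)=\pi(y)$ differs from $q$ by at most $\delta^2\sqrt q$.*

*Proof.* Lang's theorem gives an invertible matrix $A$ with $\mathrm{Fr}(A)=\pi A$. The curve $A^{-1}Y$ is then defined over $\mathbb F_q$, and its rational points correspond to the points being counted. Its projective closure has arithmetic genus at most $(\delta-1)(\delta-2)/2$. By [AP96], the number of rational points of the closure is within $(\delta-1)(\delta-2)\sqrt q$ of $q+1$. At most $\delta$ of them lie at infinity. ∎

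### 2.3. The obstruction in small characteristic

**Example 2.3** (Artin–Schreier covers). Fix the characteristic $p$. For any $a_1,\dots,a_r$, the equations $z_i^p-z_i=a_ib$ define a finite étale cover of the $b$-line. Its monodromy group has as many elements as the $\mathbb F_p$-span of the $a_i$. The group therefore drops along exponentially many hyperplanes, although no two points of a fiber ever collide.

Formulas can detect this. An element of $\mathbb F_q$ has trace zero exactly when it has the form $z^p-z$. Taking orthogonal complements twice under the trace form thus defines the span of a definable set. Moreover, if $A$ has $k$ elements, then the elements $1/(y-a)$, $a\in A$, are linearly independent for all but at most $kp^k$ values of $y$.

So in a large field, one parameter and boundedly many new symbols turn a definable set of size $k$ into one of size $p^k$. Iteration produces sizes which are towers of height proportional to $\ell$; compare the iterated power sets of [BH23]. In particular, Theorem 3.6 below is false without its hypothesis on the characteristic.

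## 3. Computing entropy profiles by cylindrical decomposition

Fix a formula of length $\ell$ with prenex form
$$
\varphi(x_1,\dots,x_n)=Q_{n+1}x_{n+1}\cdots Q_vx_v\colon\psi(x_1,\dots,x_v).
$$
We work over $R=\mathbb Z[1/D!]$. The letter $\Omega$ denotes an algebraically closed field of characteristic zero or greater than $D$.

### 3.1. The sample tree

Put $s_k=\ell^{12^{v-k}}$ and $J_k=\{0,1,\dots,s_k^2\}$. We define families $\mathcal P_k\subseteq\mathbb Z[x_1,\dots,x_k]$ by downward induction, starting from the family $\mathcal P_v$ of polynomials in $\psi$. Set
$$
\mathcal P_k^+=\mathcal P_k\cup\{x_k-j: j\in J_k\}.
$$
A *truncation* of $\sum_i f_ix_k^i$ is a partial sum $\sum_{i\le r}f_ix_k^i$ with $f_r\neq0$. The family $\mathcal P_{k-1}$ consists of

- the coefficients, with respect to $x_k$, of the members of $\mathcal P_k^+$;
- the principal subresultant coefficients of $H$ and $H'=\partial H/\partial x_k$, whenever $H$ is a product of two, possibly equal, truncations of members of $\mathcal P_k^+$.

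Call the sum of the absolute values of the coefficients of a polynomial its *norm*. We claim that $\mathcal P_k$ has at most $s_k$ members, each of total degree at most $s_k$ and norm at most $2^{s_k}$. This is clear for $k=v$.

Suppose it holds for $k$ and write $s=s_k$. There are at most $3s^3$ coefficients and at most as many truncations, so $|\mathcal P_{k-1}|\le3s^3+18s^7\le s^{12}$. A subresultant coefficient is a determinant with at most $4s$ rows. Its entries have degree at most $2s$, and the norms in each row sum to at most $2^{5s}$. It therefore has degree at most $8s^2$ and norm at most $2^{20s^2}$, which proves the claim.

For $a\in\Omega^k$ with $k<v$, let $B(a)$ be the set of roots of those $f(a,x_{k+1})$, $f\in\mathcal P_{k+1}$, which are not identically zero. Put $B^+(a)=B(a)\cup J_{k+1}$. Since $|B(a)|\le s_{k+1}^2$, there is a least integer $j(a)\in J_{k+1}$ outside $B(a)$. Define the set of *leaves* above $a$ by
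$$
E(a)=\{a\}\quad(k=v),\qquad E(a)=\bigsqcup_{b\in B^+(a)}E(a,b)\quad(k<v).
$$
It is a non-empty subset of $\Omega^v$ with at most $\prod_{k=1}^v(2s_k^2+1)\le D$ elements.

Prescribing which members of $\mathcal P_k$ vanish and which do not defines a locally closed subset of $\mathbb A^k_R$. The connected components of these subsets, with their reduced structure, are the *cells* of level $k$.

**Lemma 3.1.** *Let $S$ be a cell of level $k$. The sets $E(a)$ are the geometric fibers of a closed subscheme $E_S\subseteq\mathbb A^v_S$ which is finite étale over $S$. If $k<v$, then also:*

1. *The sets $B(a)\subseteq B^+(a)$ are the geometric fibers of closed subschemes $B_S\subseteq B_S^+$ of $\mathbb A^1_S$ which are finite étale over $S$.*
2. *The complement $U_S=\mathbb A^1_S\setminus B_S$ lies in a single cell of level $k+1$, and so does each connected component of $B_S^+$.*

*Proof.* For $k=v$ there is nothing to prove. Let $k<v$. As $S$ is reduced, each member of $\mathcal P_k$ is either zero or a unit on $S$. Hence each $f\in\mathcal P_{k+1}^+$ is either zero on $\mathbb A^1_S$ or agrees there with a truncation whose leading coefficient is a unit.

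Let $H$ be a product of two such truncations. We claim that its reduced zero locus is finite étale over $S$. This is clear if $\deg H\le1$. Otherwise the leading coefficient of $H'$ is a unit, because $\deg H\le D$.

Over a field, a greatest common divisor of $H$ and $H'$ is given by the subresultant of least index with non-zero principal coefficient, or by $H'$ if there is none [BPR06, Chapters 4 and 8]. This index is constant on $S$. We thus obtain a monic polynomial over $S$ which is the greatest common divisor at every point. It divides $H$, since the remainder vanishes at every point. The residue characteristics are zero or larger than $\deg H$, so the quotient is everywhere separable and has the same roots as $H$. This proves the claim.

Write $B_f$ for the reduced zero locus of $f$. By the claim, applied to $f^2$, $g^2$ and $fg$, the schemes $B_f$, $B_g$ and $B_{fg}$ are finite étale whenever $f,g\in\mathcal P_{k+1}^+$ are non-zero on $\mathbb A^1_S$. A morphism between étale $S$-schemes is open. Hence $B_f$ is open and closed in $B_{fg}$, and $B_f\cap B_g$ is open and closed in $B_g$.

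Any union of the $B_f$ is therefore a disjoint union of closed subschemes which are finite étale over $S$. This gives (1). It also shows that each $B_f$ is open and closed in $B_S^+$, so that each component of $B_S^+$ lies in one cell.

On $U_S$, each member of $\mathcal P_{k+1}$ vanishes everywhere or nowhere. The map $U_S\to S$ is smooth with non-empty connected fibers, so $U_S$ is reduced and connected. This gives (2).

Finally, construct $E_S$ by downward induction. On each component of $B_S^+$, pull back the cover $E_{S'}$ from the cell $S'$ containing it, and take the disjoint union. ∎

### 3.2. Positions and moves

Let $\mathrm{Sym}(E_S)$ be the scheme of automorphisms of the cover $E_S$. It is finite étale over $S$, and its fiber over $a$ is the symmetric group of $E(a)$.

**Definition 3.2.** A *position* of level $k$ is a pair $(a,\sigma)$, where $a\in\Omega^k$ and $\sigma$ is a permutation of $E(a)$. Its *type* is the connected component of $\mathrm{Sym}(E_S)$ containing it, where $S$ is the cell of $a$. For $p>D$ and $a\in\mathbb F_q^k$, we write $\mathrm{tp}(a)$ for the type of $(a,\mathrm{Fr})$.

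Positions over fields of different characteristics can have the same type. We will use the following immediate consequence of the definition.

> $(\ast)$ Let $T\to S$ be a morphism from a connected scheme to a cell, and let $\tau$ be an automorphism of the pulled-back cover. Then the positions which $\tau$ defines at the geometric points of $T$ all have the same type.

Let $k<v$ and $j=j(a)$. By Lemma 3.1, the sets $E(a,b)$ form a finite étale cover of $U(a)=\mathbb A^1_\Omega\setminus B(a)$. Denote its monodromy group at $j$ by $M(a)\le\mathrm{Sym}(E(a,j))$. If $\sigma$ preserves $E(a,b)$, write $\sigma_b$ for its restriction.

**Definition 3.3.** The *moves* from $(a,\sigma)$ and their *weights* in $\mathbb Q[t]$ are the following.

- For each $b\in B(a)$ such that $\sigma$ preserves $E(a,b)$, there is a *special move* to $((a,b),\sigma_b)$ of weight $1$.
- If $\sigma$ preserves $E(a,j)$, then for each $g\in M(a)$ there is a *generic move* to $((a,j),g\sigma_j)$ of weight $t/|M(a)|$.

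**Lemma 3.4.** *The total weight of the moves from a position of type $\lambda$ to positions of type $\lambda'$ depends only on $\lambda$ and $\lambda'$.*

We denote this total by $w_{\lambda\lambda'}(t)$.

*Proof.* Fix $\lambda'$. The total is unchanged by extension of $\Omega$, so it is a function on the points of the connected noetherian scheme $\lambda$. It suffices to show that this function is invariant under specialization. Every specialization is realized by a morphism $\operatorname{Spec}V\to\lambda$, where $V$ is a discrete valuation ring. After enlarging $V$, we may take it to be complete with algebraically closed residue field.

Every finite étale $V$-scheme is a disjoint union of sections. This identifies the sets $B\subseteq B^+$, the set $E$ with its partition into branches, and the permutation $\sigma$ at the two geometric points of $\operatorname{Spec}V$. The integers in $J_{k+1}$ are sections of $B^+$, so $j$ is also the same at both points.

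Over $\mathbb A^1_V\setminus B$, consider the component $F$ of the frame cover which contains the section $(j,\mathrm{id})$. Its Galois group is a subgroup of $\mathrm{Sym}(E(a,j))$. Its degree therefore divides $D!$ and is invertible in $V$. By Theorem 2.1 with $Z=B\sqcup\{\infty\}$, both geometric fibers of $F$ are connected. Hence both monodromy groups equal the Galois group of $F$.

The moves at the two points are now in weight-preserving bijection. Corresponding moves lead to the two geometric fibers of one position defined over $V$. By Lemma 3.1(2) and $(\ast)$, these have the same type. ∎

The next statement says that the moves reproduce the statistics of choosing one more coordinate. Its proof is the usual twisting argument for the Chebotarev theorem on curves.

**Proposition 3.5.** *Let $p>D$, $k<v$, and let $a\in\mathbb F_q^k$ have type $\lambda$. For every type $\lambda'$ of level $k+1$,*
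$$
\bigl|\{b\in\mathbb F_q:\mathrm{tp}(a,b)=\lambda'\}\bigr|=(1+\eta)\,w_{\lambda\lambda'}(q)\quad\text{with }|\eta|\le C/\sqrt q .
$$

*Proof.* We use the moves from $(a,\mathrm{Fr})$. Frobenius preserves $E(a,b)$ exactly when $b\in\mathbb F_q$. So the special moves count the elements of $B(a)\cap\mathbb F_q$ without error, and the generic moves exist.

Write $M=M(a)$ and let $\sigma$ be the action of $\mathrm{Fr}$ on $E(a,j)$. Let $F$ be the component of the frame cover of $U(a)$ through $(j,\mathrm{id})$. Listing $b$ and the values of $\iota$ embeds $F$ in an affine space as a smooth irreducible curve.

*The degree of $F$.* A frame consists of at most $D$ leaves $z$. For each of them and each $i>k+1$, choose $f\in\mathcal P_i^+$ such that, at the generic point of $F$, the polynomial $f(z_1,\dots,z_{i-1},x_i)$ is non-zero and has the root $z_i$. Take the equations $f(z_1,\dots,z_i)=0$, together with the linear equations saying that each leaf starts with $(a,b)$.

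On the open set where the chosen univariate polynomials remain non-zero, this system has finitely many solutions for each $b$. Hence the closure $\overline F$ is an irreducible component of the solution set. Bézout's inequality [Hei83] bounds its degree by $\delta=D^{vD}$. The points of $\overline F\setminus F$ lie over $B(a)$, so there are at most $D\delta$ of them.

*Twisting.* For $g\in M$, the map $\pi_g(b,\iota)=(b,\iota g\sigma)$ is a permutation of coordinates. Both $\mathrm{Fr}(F)$ and $\pi_g(F)$ are components of the frame cover containing $(j,\sigma)$, so they coincide. By Lemma 2.2, the size of
$$
F_g=\{(b,\iota)\in F: b\in\mathbb F_q,\ \mathrm{Fr}\circ\iota=\iota g\sigma\}
$$
differs from $q$ by at most $\delta^2\sqrt q+D\delta\le C\sqrt q$.

If $(b,\iota)\in F$ and $b\in\mathbb F_q$, then $(b,\mathrm{Fr}\circ\iota\sigma^{-1})$ lies in $F$. It therefore equals $(b,\iota g)$ for a unique $g\in M$. Thus the sets $F_g$ partition the points of $F$ above $\mathbb F_q\setminus B(a)$, and there are $|M|$ such points above each $b$.

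For $(b,\iota)\in F_g$, Frobenius acts on $E(a,b)$ as $\iota g\sigma\iota^{-1}$. This expression defines an automorphism of the pulled-back cover over all of $F$. By $(\ast)$, the type $\mathrm{tp}(a,b)$ is that of $((a,j),g\sigma)$. The number of $b\in\mathbb F_q\setminus B(a)$ with $\mathrm{tp}(a,b)=\lambda'$ is therefore the sum of $|F_g|/|M|$ over the generic moves which lead to type $\lambda'$. ∎

### 3.3. Measure and entropy

In this subsection assume $p>D$ and $q>K^2$, and put $\varepsilon=C/\sqrt q$.

Assign a *truth value* $\chi\in\{0,1\}$ to each position of level $k\ge n$. At level $v$ it is the truth value of $\psi$. At level $k<v$ it is $1$ if some move (for $Q_{k+1}=\exists$) or every move (for $Q_{k+1}=\forall$) leads to a position of value $1$.

By Lemma 3.4, $\chi$ depends only on the type. Since $\varepsilon<1$, Proposition 3.5 shows that the types $\mathrm{tp}(a,b)$, $b\in\mathbb F_q$, are exactly those reached by a move. Downward induction gives
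$$
\mathbb F_q\models\varphi(a)\iff\chi(\mathrm{tp}(a))=1\qquad(a\in\mathbb F_q^n).\tag{1}
$$

For types of level at most $n$, define *counting polynomials* by
$$
Z_\lambda=\chi(\lambda)\ \text{ at level }n,\qquad Z_\lambda=\sum_{\lambda'}w_{\lambda\lambda'}Z_{\lambda'}\ \text{ at lower levels}.
$$
If $Z_\lambda\ne0$, write its leading term as $\mu_\lambda t^{d_\lambda}$.

**Theorem 3.6.** *Suppose that $\mathbb F_q$ has characteristic greater than $D$ and that $q>K^2$. Let $0\le k\le n$, let $a\in\mathbb F_q^k$ have type $\lambda$, and put $X_a=\{b\in\mathbb F_q^{n-k}:\mathbb F_q\models\varphi(a,b)\}$. If $Z_\lambda=0$, then $X_a$ is empty. Otherwise*
$$
|X_a|=(1+\eta)\,\mu_\lambda q^{d_\lambda}\quad\text{with }|\eta|\le K/\sqrt q,
$$
*and $\mu_\lambda$ is a positive rational number with numerator and denominator at most $K$.*

*Proof.* All weights have non-negative coefficients. So (1) and Proposition 3.5 place $|X_a|$ between $(1-\varepsilon)^vZ_\lambda(q)$ and $(1+\varepsilon)^vZ_\lambda(q)$.

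The coefficients of the weights are multiples of $1/D!$, and the weights of all moves from one position sum to at most $D$ at $t=1$. Hence the coefficients of $Z_\lambda$ are multiples of $(D!)^{-v}$ with sum at most $D^v$. This bounds the numerator and denominator of $\mu_\lambda$ by $C^{2v}\le K$.

It also shows that the lower terms of $Z_\lambda(q)$ have relative size at most $C^{2v}/q\le\varepsilon$. Therefore
$$
(1-\varepsilon)^v\le\frac{|X_a|}{\mu_\lambda q^{d_\lambda}}\le(1+\varepsilon)^{v+1},\tag{2}
$$
and $|\eta|\le4v\varepsilon\le K/\sqrt q$. ∎

Let $\rho$ be the type of the empty tuple over $\mathbb F_q$. Suppose that $Z_\rho\neq0$, with leading term $\mu t^d$, and fix $k\le n$. Give a sequence of moves the product of their weights. Let $Y_\lambda$ be the total weight of the sequences of $k$ moves which lead from a given position of type $\rho$ to type $\lambda$. Then $Z_\rho=\sum_\lambda Y_\lambda Z_\lambda$, so the numbers
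$$
P_\lambda=\frac1\mu\cdot\bigl(\text{coefficient of }t^d\text{ in }Y_\lambda Z_\lambda\bigr)
$$
form a probability vector. The following is Boege's entropy formula with an explicit error term.

**Lemma 3.7.** *In this situation, for $I=\{1,\dots,k\}$,*
$$
\Bigl|\,h_\xi(I)-\sum_{P_\lambda>0}P_\lambda\Bigl((d-d_\lambda)\log q+\log\frac{\mu}{\mu_\lambda}\Bigr)\Bigr|\le\frac{K\log q}{\sqrt q}.\tag{3}
$$

*Proof.* The entropy $h_\xi(I)$ is the expectation of $\log(|X(\mathbb F_q)|/|X_a|)$ at $a=\xi_I$. This quantity lies in $[0,v\log q]$. By (2), it is within $16v\varepsilon$ of the parenthesized expression in (3) for $\lambda=\mathrm{tp}(a)$.

Let $P'_\lambda$ be the probability that $\xi_I$ has type $\lambda$. Proposition 3.5 and (2) give
$$
P'_\lambda\ge\frac{(1-\varepsilon)^v\,Y_\lambda(q)Z_\lambda(q)}{(1+\varepsilon)^{v+1}\mu q^d}\ge(1-3v\varepsilon)P_\lambda .
$$
In particular, every type with $P_\lambda>0$ occurs. Both $P$ and $P'$ are probability vectors, so $\sum_\lambda|P'_\lambda-P_\lambda|\le6v\varepsilon$. The total error is at most $16v\varepsilon+6v\varepsilon(v\log q+1)$, which is below the stated bound. ∎

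**Example 3.8** (Roots of a cubic). Consider the hypersurface $x^3+ax^2+bx+c=0$ from [Boe25], with the variables ordered $a,b,c,x$. The leading term comes from three generic moves followed by a special one. At the third move, the monodromy group is $S_3$ acting on the roots. Its six moves have weight $t/6$ each, and they leave $3,1,1,1,0,0$ roots fixed. Thus $\mu=1$ and $d=3$, and the fibers of size three carry half of the probability. Formula (3) gives $h_\xi(a,b,c)=3\log q-\frac12\log3+o(1)$.

### 3.4. The algorithm

It remains to carry out these recursions over $\mathbb C$. Let $E_0\subseteq\overline{\mathbb Q}^{\,v}$ be the set of leaves above the empty tuple $\varnothing$ in characteristic zero. Initial segments of its elements are called *nodes*. Let $L$ be the Galois number field generated by their coordinates, so that $\mathrm{Gal}(L/\mathbb Q)\le\mathrm{Sym}(E_0)$.

Let $\Delta$ be the product of $D!$ and the absolute values of the non-zero integers in $\mathcal P_0$. Then $\Delta\le K^2$, and every prime factor of $\Delta$ is at most $2^D$.

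**Lemma 3.9.** *Let $q=p^e$ with $p\nmid\Delta$. Then $p$ is unramified in $L$. If $\sigma$ is the $e$-th power of a Frobenius element at $p$, then the empty tuple over $\mathbb F_q$ has the type of the complex position $(\varnothing,\sigma)$.*

*Proof.* The scheme $\operatorname{Spec}\mathbb Z[1/\Delta]$ is a cell of level zero. By Lemma 3.1 its cover is finite étale, so $p$ is unramified. The cover splits into sections over the connected scheme $\operatorname{Spec}\mathcal O_L[1/\Delta]$. Let $\tau$ permute these sections according to $\sigma$. Modulo the prime which defines the Frobenius element, $\tau$ becomes $\mathrm{Fr}$. Now apply $(\ast)$. ∎

**Lemma 3.10.** *The nodes, and generators of $M(a)$ for every node $a$ of level less than $v$, can be computed in time $\ell^{2^{O(v)}}$.*

*Proof.* The bounds of Section 3.1 allow the families $\mathcal P_k$ to be computed in time $D^{O(v)}$. We use one result of real algebraic geometry [Col75, SS83; BPR06, Chapters 11 and 16]. Suppose that a semialgebraic subset of $\mathbb R^{2v}$ has a description whose length, degrees and coefficient bit sizes are $\ell^{2^{O(v)}}$. Then descriptions of its connected components, with algebraic sample points, can be computed in time $\ell^{2^{O(v)}}$. Applied to the finite set $E_0\subseteq\mathbb C^v$, this yields the nodes.

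Fix a node $a$. Choose a rational rectangular grid in $\mathbb C$ which encloses $B(a)\cup\{j(a)\}$, avoids $B(a)$, and has at most one point of $B(a)$ in each rectangle. By root separation bounds, $O(D)$ grid lines with coordinates of bit size $\ell^{2^{O(v)}}$ suffice. Join $j(a)$ to the grid by a segment which avoids $B(a)$. The loops in the resulting graph generate the fundamental group of $\mathbb C\setminus B(a)$.

Above each edge, the cover with fibers $E(a,b)$ is a disjoint union of arcs. Computing these components gives the bijection between the fibers at the two endpoints. Composing the bijections along the generating loops given by a spanning tree produces generators of $M(a)$. ∎

We also need the Galois group of $L$. The test below follows Stauduhar's idea [Sta73] of checking numerically whether invariants are integers.

**Lemma 3.11.** *Given a squarefree $f\in\mathbb Z[x]$ and isolating boxes for its complex roots, its Galois group, as a permutation group on the roots, can be computed in polynomial space.*

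*Proof.* After rescaling, the roots $\theta_1,\dots,\theta_m$ are algebraic integers. Let $G\le S_m$ be the Galois group. For $H\le S_m$ and $\nu\in\{0,\dots,m-1\}^m$, put
$$
c_{H,\nu}=\sum_{h\in H}\prod_{i=1}^m\theta_{h(i)}^{\nu_i}.
$$
If $G\le H$, all these numbers are integers. Conversely, suppose they are integers and let $g\in G$. Then the sums over $H$ and over $gH$ agree for every $\nu$. The $m$-th tensor power of the Vandermonde matrix of the roots is invertible, so $gH=H$. Thus $G$ is the smallest subgroup for which all $c_{H,\nu}$ are integers.

Every subgroup has a generating set of size at most $m^2$. Its order can be computed, and membership tested, in polynomial time [FHL80]. So all pairs $(H,\nu)$ can be visited in polynomial space.

Choose an integer $A\ge m!\max(1,|\theta_1|,\dots,|\theta_m|)^{m^2}$ of polynomial bit size. All conjugates of $c_{H,\nu}$ have absolute value at most $A$. Taking norms shows that for an integer $z$ with $|z|\le A$, either $c_{H,\nu}=z$ or $|c_{H,\nu}-z|\ge(2A)^{-m!}$. It therefore suffices to compare $c_{H,\nu}$ with each such $z$ to exponentially many bits.

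Start from approximations of the roots with polynomially many correct bits. Polynomially many Newton steps then reach the required precision. The sum over $H$ can be formed by a binary tree of polynomial depth. Keeping numerators and denominators separately, we obtain an integer arithmetic circuit of polynomial depth whose values have at most exponentially many bits.

Addition, multiplication and comparison have uniform Boolean circuits of depth polylogarithmic in the number of bits. The whole test is thus a Boolean circuit of polynomial depth whose wiring is computable in polynomial space. Such a circuit can be evaluated depth-first in polynomial space [Bor77]. ∎

**Theorem 3.12.** *Given a parameter-free formula of length $\ell$ with $v$ variables in prenex form, defining a set $X$, one can compute the following data in space $\ell^{2^{O(v)}}$:*

- *a positive integer $\Delta^*$ with no prime factor greater than $K$;*
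- *a polynomial in $\mathbb Z[x]$ whose splitting field is unramified at the primes not dividing $\Delta^*$, and its Galois group $G$;*
- *for each $\sigma\in G$, either the answer "empty" or, for every $I\subseteq N$, a rational number $\alpha_\sigma(I)$ and a rational linear combination $\beta_\sigma(I)$ of logarithms of positive rational numbers.*

*They have the following property. Let $q=p^e>K^2$ with $p\nmid\Delta^*$, and let $\sigma$ be the $e$-th power of a Frobenius element at $p$. Then $X(\mathbb F_q)$ is empty exactly when the answer for $\sigma$ says so. Otherwise, for all $I\subseteq N$,*
$$
\bigl|h_{\xi(\mathbb F_q)}(I)-\alpha_\sigma(I)\log q-\beta_\sigma(I)\bigr|\le\frac{K\log q}{\sqrt q}.
$$

*Proof.* For each $I$, order the free variables so that $I$ comes first and apply Lemma 3.10. Let $\Delta^*$ be the product of the $2^n$ resulting integers $\Delta$. Take the product of the distinct minimal polynomials of all coordinates of all nodes, using polynomial-time factorization [LLL82]. Lemma 3.11 computes its Galois group $G$, which acts on each of the trees. By Lemma 3.9, Theorem 3.6 and Lemma 3.7, it remains to evaluate $Z_\rho$ and the sum in (3), starting from the complex position $(\varnothing,\sigma)$.

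A move from a position over a node leads again to a position over a node, because $j(a)\in B^+(a)$. Such a position is stored as a node and a permutation of at most $D$ leaves. Its moves are enumerated by running through permutations and testing membership in $M(a)$.

By Lemma 3.4, $\chi$ and $Z$ can be evaluated on positions by depth-first recursion of depth at most $v$. Likewise, the sum in (3) can be taken over sequences of moves instead of types, and written out term by term. All rational numbers involved have $D^{O(1)}$ bits. ∎

**Remark 3.13.** Types occur only in the proof of correctness. The algorithm never compares them and never constructs a splitting field. For a fixed number of variables in prenex form, it runs in polynomial space.

## 4. The theory of the prime fields

Consider three sets of sentences:

- $T_{\mathrm{all}}$, those true in $\mathbb F_p$ for every prime $p$;
- $T_{\mathrm{aa}}$, those true in $\mathbb F_p$ for all but finitely many $p$, or equivalently in every pseudofinite field of characteristic zero;
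- $T_{\mathrm{split}}$, those true in every pseudofinite field containing $\overline{\mathbb Q}$.

The case $n=0$ of Section 3 decides all three.

**Theorem 4.1.**

1. *A sentence in $T_{\mathrm{aa}}$ holds in $\mathbb F_p$ for every $p>K^2$.*
2. *$T_{\mathrm{all}}$ and $T_{\mathrm{aa}}$ are decidable in space $\ell^{2^{O(v)}}$. In particular, they are elementary recursive.*
3. *$T_{\mathrm{split}}$ belongs to $\mathsf B$.*
4. *Under GRH, $T_{\mathrm{all}}$ and $T_{\mathrm{aa}}$ belong to $\mathsf B$.*

*Proof.* Let $\varphi$ be a sentence and $G=\mathrm{Gal}(L/\mathbb Q)$. A prime $p>K^2$ does not divide $\Delta$. By equation (1) and Lemma 3.9, $\varphi$ holds in $\mathbb F_p$ exactly when $\chi(\varnothing,\sigma)=1$ for a Frobenius element $\sigma$ at $p$. By Chebotarev's theorem, every $\sigma\in G$ occurs for infinitely many primes. Hence
$$
\varphi\in T_{\mathrm{aa}}\iff\chi(\varnothing,\sigma)=1\text{ for all }\sigma\in G,
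$$
and the first assertion follows.

The right-hand side is evaluated as in Theorem 3.12. For $T_{\mathrm{all}}$, we also evaluate $\varphi$ directly in each $\mathbb F_p$ with $p\le K^2$, which takes space $D^{O(1)}$. This proves the second assertion.

A pseudofinite field containing $\overline{\mathbb Q}$ is elementarily equivalent to a non-principal ultraproduct of prime fields. The minimal polynomial of a primitive element of $L$ splits in it, so the ultrafilter contains the set of primes which split completely in $L$. Hence $\varphi\in T_{\mathrm{split}}$ exactly when $\chi(\varnothing,\mathrm{id})=1$. An alternating machine can run the algorithm of Lemma 3.10 and then choose $v$ moves, existentially or universally according to the quantifiers. It checks each move by a membership test. This takes time $\ell^{2^{O(v)}}$ and proves the third assertion.

For the last assertion, put $n_L=[L:\mathbb Q]\le D!\le K$. Since $L$ is Galois and unramified outside $\Delta$, its discriminant satisfies
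$$
\log|d_L|\le n_L(\log\Delta+\log n_L)\le K^2
$$
by [Ser81, §1]. Under GRH, the number of primes $p\le x$ with Frobenius in a conjugacy class $\mathcal C$ is
$$
\frac{|\mathcal C|}{|G|}\Bigl(\operatorname{Li}(x)+O\bigl(\sqrt x\,(\log|d_L|+n_L\log x)\bigr)\Bigr)
$$
by [LO77] and [Ser81, Théorème 4]. For $x=K^c$ with a suitable absolute constant $c$, this exceeds $K^2$. Every class thus occurs at a prime in $(K^2,K^c]$.

Consequently, $\varphi\in T_{\mathrm{aa}}$ exactly when $\varphi$ holds for all primes in this interval, and $\varphi\in T_{\mathrm{all}}$ exactly when it holds for all primes up to $K^c$. An alternating machine chooses such a prime universally and evaluates $\varphi$ in $\mathbb F_p$. It uses time $D^{O(1)}$ and at most $v+1$ alternations. ∎

The matching lower bound combines two known devices. One is the abbreviation trick used by Fischer and Rabin [FR74]. The other is the coding of sets by quadratic residues [GS71, Dur80].

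**Proposition 4.2.** *Each of $T_{\mathrm{all}}$, $T_{\mathrm{aa}}$ and $T_{\mathrm{split}}$ is $\mathsf B$-hard under polynomial-time reductions.*

*Proof.* Let $r\ge1$ and $m=2^{2^r}$. Introduce existentially quantified variables $c_0,\dots,c_r$ subject to $c_0=1+1$ and $c_{i+1}=c_i^2$. Let $I_0(x)$ be the formula $x=0\vee x=1$, and let $I_{i+1}(x)$ be
$$
\exists y\,\exists z\,\bigl(x=yc_i+z\ \wedge\ \forall u\,((u=y\vee u=z)\to I_i(u))\bigr).
$$
Then $I_i$ has length $O(i+1)$ and defines the image of the integers in $[0,2^{2^i})$. Say that a field element $y$ *codes* the set of those $x$ satisfying $I_{r+1}$ for which $x+y$ is a square.

Let $\gamma_r$ be the sentence stating that $-1$ does not satisfy $I_{r+1}$, that the empty set is coded, and that adding one element of $I_{r+1}$ to a coded set gives a coded set. It has length $O(r)$. A field satisfying $\gamma_r$ has characteristic zero or greater than $m^2$, and every subset of $\{0,\dots,m^2-1\}$ is coded in it.

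Conversely, for odd $p$, Weil's bound for character sums shows that each pattern of quadratic characters at $k$ distinct shifts of $y$ occurs for $2^{-k}p+O(k\sqrt p)$ values $y\in\mathbb F_p$. Hence $\gamma_r\in T_{\mathrm{aa}}$.

Now fix a machine for a language in $\mathsf B$ and an input word. Choose $r$, polynomial in the input length, such that $m$ exceeds the running time. The computation between two alternations is an $m\times m$ tableau, described by a fixed number of binary relations on $\{0,\dots,m-1\}$. First-order formulas of polynomial length in the successor relation express that a tableau is legal, that it continues the previous one or starts from the input, and that it accepts. Quantifying over the tableaux in turn gives a second-order sentence of polynomial length which is true exactly when the word is accepted.

Translate it into a ring sentence $\vartheta$. Individual variables range over $I_r$ and the successor is $x\mapsto x+1$. A relation variable becomes a field variable $y$, which relates $x$ to $x'$ when $xc_r+x'$ lies in the set coded by $y$. This translation is faithful in every field satisfying $\gamma_r$.

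If the word is accepted, then $\gamma_r\to\vartheta$ holds in all fields. Otherwise it fails in all but finitely many $\mathbb F_p$, and hence in every pseudofinite field of characteristic zero. ∎

**Corollary 4.3.** *The theory $T_{\mathrm{split}}$ is polynomial-time equivalent to Presburger arithmetic. Under GRH, so are $T_{\mathrm{all}}$ and $T_{\mathrm{aa}}$.*

*Proof.* Combine Theorem 4.1, Proposition 4.2 and the $\mathsf B$-completeness of Presburger arithmetic. ∎

**Remark 4.4.** Three exponentials are needed in $K$. The sentence $\gamma_r\in T_{\mathrm{aa}}$ has length $O(r)$ and fails in every field with fewer than $2^{2^{2^{r+1}}}$ elements. So the threshold in Theorem 4.1(1) must be triply exponential. Similarly, a formula of length $O(r)$ defines the set of $y$ for which $y,y+1,\dots,y+m-1$ are all squares. Its measure over large prime fields is $2^{-2^{2^r}}$, so the denominators in Theorem 3.6 can be triply exponential.

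We have not removed GRH from the exact classification of $T_{\mathrm{all}}$ and $T_{\mathrm{aa}}$. In the unconditional algorithm, the only step not shown to fit into $\mathsf B$ is the computation of one Galois group over $\mathbb Q$. If membership of a permutation in the Galois group of an integer polynomial can be decided in the polynomial hierarchy, then Corollary 4.3 holds without any hypothesis.
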